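\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Exa}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Nearly Median Unbiased Confidence Limits\\ Over General Convex Tangent Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
For i.i.d.\ observations and a real valued differentiable functional over a
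separable convex tangent cone, the confidence probability of lower limits at
a fixed distribution is maximized among all estimators whose asymptotic
median bias is at most~$\eps$ under all local alternatives.
As $\eps\to0$, the normal quantile of the maximum is determined to first
order by a convex program for the truncated Hilbert transform.
For each small~$\eps$, one estimator attains the bound to this order for all
widths of the limit at once. The bound leads from that of the canonical
gradient to Rieder's bound for the projection on the cone, and in between
depends on the shape of the cone. For planar cones it is computed in closed
form. The same program governs the power of nearly similar tests of any
closed convex hypothesis in a separable Gaussian shift.

\noindent{\sl MSC classification}: 62G20, 62F12, 62F03, 32U05.
\end{abstract}

\section{Introduction}
Let $x_1,\dots,x_n$ be independent observations with a common law from a
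model~$\mathcal P$, and let $T\colon\mathcal P\to\R$ be the functional of
interest. We fix $P\in\mathcal P$ and a convex cone
$\cG\subset L_2(P)\cap\{1\}^\perp$ of tangents. Each $g\in\cG$ comes with a
path in~$\mathcal P$ such that, as $s\downarrow0$,
\begin{equation}\label{e.path}
 \sqrt{dP_{g,s}}=(1+\tfrac12sg)\sqrt{dP}+o(s),\qquad
 T(P_{g,s})=T(P)+s\langle\kappa|g\rangle+o(s),
\end{equation}
where $\kappa\in L_2(P)$ is an influence curve. Let $\bar\kappa$ and
$\tilde\kappa$ be its projections on $\cH=\cl\lin\cG$ and on $\cl\cG$, with
norms $\bar\sigma\ge\tilde\sigma$. We assume throughout that $\cH$ is
separable and $\tilde\kappa\ne0$. For an estimator sequence $(S_n)$ put
$R_n=\sqrt n\,(S_n-T(P))$. The lower limit $S_n-t/\sqrt n$, of width $t>0$,
has confidence probability $P^n\{R_n<t\}$.

Rieder (2014; Theorem~3.1) proves the sharp asymptotic bound
$\Phi(t/\tilde\sigma)$ for this probability under a one-sided condition on
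the median. If $\tilde\kappa\ne\bar\kappa$, every estimator that attains it
overshoots with probability arbitrarily close to one under suitable local
alternatives (his Proposition~3.5). In particular, the cone bound of Pfanzagl
and Wefelmeyer (1982; Theorem~9.2.2) is out of reach of median unbiased
estimators. For these, provided they are asymptotically linear, Rieder (2014;
Subsection~3.4) finds the smaller bound $\Phi(t/\bar\sigma)$.

We ask how much of the gain survives when the overshoot is kept small.
With $P_{n,g}=P_{g,1/\sqrt n}$, call $(S_n)$ {\sl $\eps$-median unbiased\/} if,
for every $g\in\cG$,
\begin{equation}\label{e.med}
\begin{split}
 \liminf\nolimits_n P^n_{n,g}\{S_n\ge T(P_{n,g})\}&\ge\tfrac12-\eps,\\
 \liminf\nolimits_n P^n_{n,g}\{S_n\le T(P_{n,g})\}&\ge\tfrac12-\eps.
\end{split}
\end{equation}
Asymptotically linear estimators cannot use a tolerance $\eps<1/2$, since any
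bias of theirs grows linearly along a ray of the cone. Other estimators can.
Theorem~\ref{t.conf} shows that the best confidence probability under
\eqref{e.med} is
\begin{equation}\label{e.main}
 \Phi\bigl(t\,D(v/t)+o(1)(1+t)\bigr),\qquad v=\sqrt{2\log(1/\eps)},
\end{equation}
as $\eps\to0$, uniformly in $t>0$. One estimator serves for all~$t$.
The function $D$ is the value of the convex program \eqref{e.D} on the
section $\{g\in\cl\cG:\langle\kappa|g\rangle=1\}$. It decreases from
$D(0)=1/\tilde\sigma$ to $D(\infty)=1/\bar\sigma$, so the two known bounds
are the ends of one curve. The curve is not determined by its ends, as the
explicit solution for planar cones shows (Example~\ref{x.plane}).

Like Rieder's, these results are local: the optimal estimator depends on~$P$,
and confidence is evaluated under~$P$. The limit $n\to\infty$ precedes
$\eps\to0$, and the remainder in \eqref{e.main} depends on the cone. For a
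fixed cone the gain concerns small error probabilities. When $\bar\sigma$ is
large, it can separate confidence one half from confidence one
(Remark~\ref{r.bulk}).

Exact median unbiasedness is classically treated by completeness; confer
Pfanzagl (1979). That exact similarity may cost much power under inequality
restrictions is shown by Andrews (2012). Nearly unbiased estimators and nearly
similar tests have been constructed numerically, for particular problems, by
M\"uller and Wang (2019) and by van Garderen and van Giersbergen (2020).
Derumigny and Schmidt-Hieber (2023) bound the trade-off between mean bias and
variance. Kuchibhotla, Balakrishnan and Wasserman (2022) obtain estimators of
small median bias by choosing a random endpoint of a confidence interval, and
in their Section~4 ask for optimal constructions. I know of no earlier
matching bounds for a general convex cone or hypothesis.

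The analytic tools are borrowed. The bound rests on the two-constants theorem.
Attainment uses Poletsky's (1991) disc formula and H\"ormander's (1965)
estimate for~$\bar\partial$. The two sides meet because, for a convex
hypothesis, every analytic disc can be rearranged into a competitor of
\eqref{e.D} (Lemma~\ref{l.psh}). The rearrangement employs Boole's measure
preserving maps, which are familiar from the work of Loomis (1946) and of
Stein and Weiss (1959) on the Hilbert transform, and Aleksandrov's device of
averaging over their fibres.

\paragraph{Notation}
$\Phi$ and $\varphi$ are the standard normal distribution function and density,
and $\Phi(-u_\alpha)=\alpha$. The letter $v$ always has the meaning
\eqref{e.main}. Complex vectors are written $z=x+iy$, and $z\cdot z$ is the
bilinear extension of the inner product. $H^2$ is the Hardy space of the upper
half-plane~$\C_+$, with vector values where needed. Positive constants $c,C$
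may change from line to line. They do not depend on $t$ or~$\eps$.

\section{Nearly Similar Tests}
\subsection{Hypotheses and Their Effective Distance}
In this section $\cH$ is any separable real Hilbert space and $X$ its
isonormal process. Expectation under the density $\exp(X(g)-\|g\|^2/2)$ is
written $\E_g$. Fix a level $\alpha\in(0,1)$ and a nonempty closed convex set
$K\subset\cH$. A test $\tau$ is {\sl $\eps$-similar on $tK$\/} if
\[
 |\E_{tk}\tau-\alpha|\le\eps\qquad\text{for all }k\in K.
\]
The alternative is placed at the origin, so the power is $\E_0\tau$.

For $f\in L_2(\R;\cH)$ put
\[
 \cC f(w)=\frac1\pi\int\frac{f(s)}{s-w}\,ds.
\]
On $\C_+$ this is the unique $H^2$ function whose boundary values have
imaginary part~$f$. If $f$ vanishes on $(-1,1)$, then $\cC f$ continues
analytically across this interval, where it is the truncated Hilbert transform
of~$f$. Given $b\ge0$, call a pair $(x,f)\in\cH\times L_2(\R;\cH)$
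{\sl admissible\/} if
\[
 f=0\ \text{ on }(-1,1),\qquad \tfrac12\int\|f\|^2\le b^2,\qquad
 x+\cC f(w)\in K\quad(-1<w<1).
\]
The {\sl effective distance\/} of $K$ is
\begin{equation}\label{e.D}
 D_K(b)=\min\{\|x\|:(x,f)\text{ admissible}\}.
\end{equation}
Let $k_*$ be the point of least norm in the closed affine hull of~$K$, and
$K_0=K-k_*$. Subsection~\ref{ss.gen} verifies that the minimum is attained,
that $D_K$ is convex, continuous and nonincreasing, and that
\begin{gather}
 D_K(0)=\dist(0,K),\qquad D_K(\infty)=\|k_*\|,\label{e.ends}\\
 D_K(b)^2=\|k_*\|^2+D_{K_0}(b)^2.\label{e.pyth}
\end{gather}

\subsection{Power Bound and Its Attainment}
\begin{Thm}\label{t.test}
For every $\gamma>0$ there is $\eps_0=\eps_0(K,\alpha,\gamma)>0$ such that
the following holds for $0<\eps<\eps_0$ and all $t>0$.

{\rm(a)} Every test which is $\eps$-similar on $tK$ satisfies
\[
 \E_0\tau\le\Phi\bigl(-u_\alpha+tD_K(v/t)+\gamma(1+t)\bigr).
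\]

{\rm(b)} Some test which is $\eps$-similar on $tK$ satisfies
\[
 \E_0\tau\ge\Phi\bigl(-u_\alpha+tD_K(v/t)-\gamma t\bigr).
\]
\end{Thm}

The tests in (b) are built from small perturbations of radial functions.
On $\R^d$, for $\eta>0$ and $r\ge0$, and with $Z$ standard normal in $\R^d$, put
\[
 \psi^0_r(x)=\min\Bigl\{1,\exp\Bigl(\frac{\|x\|^2}2-\frac{r^2}{2(1+\eta)}\Bigr)\Bigr\},
 \qquad \psi_r(x)=\E\psi_r^0(x+\sqrt\eta\,Z).
\]
Then $\psi_0=1$, $\psi_r$ is nonincreasing in~$r$, and
$\frac12\psi^0_r\le\psi_r\le1$. Using $\min\{1,a\}\le a^{1/(1+\eta)^2}$, we get
\begin{equation}\label{e.psi}
 \E\psi_r(Z)\le C_{d,\eta}\exp\{-r^2/(2(1+\eta)^3)\}.
\end{equation}
The next result is proved in Subsections \ref{ss.psh} and~\ref{ss.dbar}.

\begin{Prop}\label{p.bump}
Given $\gamma,b^*\in(0,\infty)$, there are a finite dimensional subspace
$\R^d\subset\cH$, constants $\eta\in(0,\gamma)$ and $c>0$, and a nonincreasing
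function $\rho$ on $(0,b^*]$ with $(D_K-\gamma)_+\le\rho\le D_K$, with the
following property. For all small $\eps$ and all $t\ge v/b^*$, some continuous
$p_t\colon\R^d\to\R$ satisfies
\begin{gather}
 |p_t-\psi_r|\le\eps^c\,\psi_r,\qquad r=t\rho(v/t),\label{e.rel}\\
 |\E_{sk}p_t(Y)-1|\le\eps\qquad(k\in K,\ t\le s\le(1+\eta)t).\label{e.sim}
\end{gather}
Here $Y$ is the vector of coordinates of $X$ in this subspace.
\end{Prop}

\begin{proof}[Proof of Theorem~\ref{t.test}]
(a) The function
\[
 F(z)=\E_0\bigl[(\tau-\alpha)\exp(X(z)-z\cdot z/2)\bigr]
\]
is entire on the complexification of~$\cH$. It satisfies
$|F(x+iy)|\le e^{\|y\|^2/2}$, and $|F|\le\eps$ on~$tK$.

Let $(x,f)$ be admissible for some~$b$. So is $(x,-f(-\,\cdot))$, and by
averaging we may take $f$ odd. Then $\theta=x+\cC f$ is real on the imaginary
axis. By Jensen's inequality, $\|\im\theta\|^2$ is at most the Poisson integral
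$\mathsf P\|f\|^2$. Hence
\[
 \log|F(t\theta(w))|-\tfrac12t^2\,\mathsf P\|f\|^2(w)
\]
is subharmonic (or identically $-\infty$) and nonpositive on~$\C_+$. Its upper
limits at points of $(-1,1)$ are at most $-v^2/2$. At $w=iM$ this interval has
harmonic measure $\frac2\pi\arctan\frac1M$, while
$\mathsf P\|f\|^2(iM)\le2b^2/(\pi M)$. The two-constants theorem gives
\begin{equation}\label{e.two}
 |\E_{t\theta(iM)}\tau-\alpha|\le
 \exp\Bigl\{\frac{t^2b^2}{\pi M}-\frac{v^2}\pi\arctan\frac1M\Bigr\}.
\end{equation}

Fix $\delta\in(0,1)$ and $A>0$, and take $M=v^2/A$. For all $t$ with
$tb\le(1-\delta)v$, the right side of \eqref{e.two} is at most
$\exp\{-A\delta/\pi+o(1)\}$ as $\eps\to0$. Moreover,
$\sqrt M\,\cC f(iM)\to0$ as $M\to\infty$. Indeed, this is clear for compactly
supported~$f$, and the kernels $\sqrt M/(s-iM)$ have constant $L_2$-norm.
Since either $f=0$ or $t\le\sqrt{AM}/b$, it follows that
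$t\|\theta(iM)-x\|\to0$ uniformly over these~$t$. Apply the Neyman--Pearson
lemma to $t\theta(iM)$ against~$0$, and let first $\eps\to0$ and then
$A\to\infty$. This yields
\begin{equation}\label{e.one}
 \E_0\tau\le\Phi\bigl(-u_\alpha+t\|x\|+o(1)\bigr)
 \qquad\text{if }\ tb\le(1-\delta)v,
\end{equation}
where the remainder depends only on $\eps,\alpha,\delta,b$ and~$f$.

Now choose $\delta$ with $\delta D_K(0)\le\gamma/2$. Choose $0=b_0<\dots<b_j$
such that $D_K$ varies by at most $\gamma/2$ between neighbours and on
$[b_j,\infty)$, and fix a minimizing pair for each~$b_i$. Given~$t$, use
\eqref{e.one} with the largest $b_i\le(1-\delta)v/t$. By convexity,
\[
 D_K(b_i)\le D_K((1-\delta)v/t)+\gamma/2\le D_K(v/t)+\gamma,
\]
and (a) follows.

(b) Choose $b^*$ with $D_K(b^*)\le\|k_*\|+\gamma$. The indicator of
$\{X(k_*)<t\|k_*\|^2-u_\alpha\|k_*\|\}$, or the constant $\alpha$ if $k_*=0$,
is exactly similar on $tK$ and has power $\Phi(-u_\alpha+t\|k_*\|)$. This
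suffices for $t<v/b^*$.

For $t\ge v/b^*$ take $\tau=1-(1-\alpha)p_t(Y)$. For small $\eps$ we have
$\alpha/2\le\tau\le1$ by \eqref{e.rel}, and $\tau$ is $\eps$-similar by
\eqref{e.sim}. By \eqref{e.psi},
\[
 \Phi^{-1}(\E_0\tau)\ge(1+\eta)^{-3/2}\,t\rho(v/t)-C.
\]
As $t\ge v/b^*\to\infty$, this proves (b) with $\gamma$ replaced by a
multiple that depends only on $D_K(0)$. Since $\gamma$ is arbitrary, we are done.
\end{proof}

\section{Confidence Limits}
\subsection{Confidence Bound Under Small Median Bias}
We return to the model \eqref{e.path} and put
\[
 K=\{g\in\cl\cG:\langle\kappa|g\rangle=1\},\qquad D=D_K,\qquad D_0=D_{K_0}.
\]
The set $K\cap\cG$ is dense in~$K$. We have
$\langle\kappa|\tilde\kappa\rangle=\tilde\sigma^2$ and
$\langle\kappa|g\rangle\le\langle\tilde\kappa|g\rangle$ on $\cl\cG$, so
$\tilde\kappa/\tilde\sigma^2$ is the point of least norm in~$K$. Every tangent
is a difference of two tangents with $\langle\kappa|g\rangle>0$. Hence the
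closed affine hull of $K$ is $\{g\in\cH:\langle\kappa|g\rangle=1\}$, and
$k_*=\bar\kappa/\bar\sigma^2$. By \eqref{e.ends} and \eqref{e.pyth},
\begin{equation}\label{e.Dcone}
 D(0)=1/\tilde\sigma,\qquad D(\infty)=1/\bar\sigma,\qquad
 D^2=\bar\sigma^{-2}+D_0^2.
\end{equation}

\begin{Thm}\label{t.conf}
Let $\cG$ be a separable convex tangent cone with $\tilde\kappa\ne0$. For
every $\gamma>0$ there is $\eps_0=\eps_0(K,\gamma)>0$ such that the following
holds for $0<\eps<\eps_0$.

{\rm(a)} Every $\eps$-median unbiased estimator sequence satisfies, for all $t>0$,
\[
 \limsup\nolimits_nP^n\{R_n<t\}\le\Phi\bigl(tD(v/t)+\gamma(1+t)\bigr).
\]

{\rm(b)} There is one nonrandomized $\eps$-median unbiased estimator sequence
such that, for all $t>0$,
\[
 \lim\nolimits_nP^n\{R_n<t\}\ge\Phi\bigl(tD(v/t)-\gamma t\bigr).
\]
\end{Thm}

\begin{proof}
Write $X_n(g)=n^{-1/2}\sum_{i\le n}g(x_i)$, and $\Pr_g$ for probabilities in
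the Gaussian shift on~$\cH$.

(a) Fix $t$ and an orthonormal basis $(e_j)$ of~$\cH$. Pass to a subsequence
which realizes the upper limit and along which
$(R_n,X_n(e_1),X_n(e_2),\dots)$ converges in law under~$P^n$. The first
coordinate $S$ of the limit takes values in $[-\infty,\infty]$. By Le~Cam's
third lemma, $R_n$ converges in law under $P^n_{n,g}$ to $S$ under $\Pr_g$.
By \eqref{e.path}, \eqref{e.med} and the portmanteau theorem, both
$\Pr_g\{S\ge\langle\kappa|g\rangle\}$ and $\Pr_g\{S\le\langle\kappa|g\rangle\}$
are at least $\frac12-\eps$ for $g\in\cG$.

Let $s>t$ not be an atom of~$S$. Then $\tau=\Pr_0(S<s\mid X)$ is $\eps$-similar
with $\alpha=\frac12$ on $s(K\cap\cG)$, and by continuity on~$sK$. The upper
limit in question is at most $\E_0\tau$. Apply Theorem~\ref{t.test}(a) and let
$s\downarrow t$.

(b) We need tests for all $s$ whose rejection regions are nested. It suffices
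to prove the claim for small $\gamma$, and with $\gamma$ replaced by a multiple
that depends only on $D_0(0)$.

Choose $b^*$ with $D_0(b^*)\le\gamma$. Apply Proposition~\ref{p.bump} to $K_0$
in the space $\cH\cap\{\bar\kappa\}^\perp$. Extend it by $\rho=0$ on
$(b^*,\infty)$ and $p_t=1$ for $t<v/b^*$. The variable
$Z=X(\bar\kappa)/\bar\sigma$ is independent of~$Y$. For $j\ge-1$ put
\[
 t_j=(1+\eta)^{j/2}\,v/b^*,\qquad r_j=t_j\,\rho(v/t_j).
\]
The $r_j$ are nondecreasing. Define $\bar p_s=1$ for $s\le t_0$ and
$\bar p_{t_{j+1}}=p_{t_j}$, and interpolate linearly in~$s$. On
$[t_j,t_{j+1}]$, $j\ge0$, the function $\bar p_s$ is a convex combination of
$p_{t_{j-1}}$ and~$p_{t_j}$, and \eqref{e.sim} applies to both. Therefore
\begin{equation}\label{e.simbar}
 |\E_{sk}\bar p_s(Y)-1|\le\eps\qquad(k\in K_0,\ s>0).
\end{equation}

Let $\eps$ be so small that $\eps^c\le\frac12$ and all $t_{j+1}-t_j\ge1$.
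Since $\psi_{r_j}\le\psi_{r_{j-1}}$, \eqref{e.rel} shows that on $(t_j,t_{j+1})$
\[
 \partial_s\bar p_s\le2\eps^c\psi_{r_j},\qquad
 \tfrac12\psi_{r_j}\le\bar p_s\le\tfrac32\psi_{r_{j-1}}.
\]
Put $a_s=-\Phi^{-1}(\bar p_s/2)$. Then $a_s>-1$, so
$\Phi(-a_s)/\varphi(a_s)<4$, and
\[
 \partial_sa_s=-\frac{\Phi(-a_s)}{\varphi(a_s)}\,\partial_s\log\bar p_s\ge-16\,\eps^c.
\]
As soon as
\begin{equation}\label{e.mono}
 16\,\eps^c<1/\bar\sigma,
\end{equation}
the map $s\mapsto s/\bar\sigma+a_s(Y)$ is an increasing homeomorphism of~$\R$.
The equation
\[
 Z=S/\bar\sigma+a_S(Y)
\]
thus defines a continuous function $S=S(Z,Y)$, whose law has no atoms.

Let $g\in\cG$ and $s=\langle\kappa|g\rangle$. Under $\Pr_g$, the variable $Z$ has
mean $s/\bar\sigma$, and hence
\[
 \Pr\nolimits_g\{S\ge s\}=\E_g\Phi(-a_s(Y))=\tfrac12\E_g\bar p_s(Y).
\]
This equals $\frac12$ if $s\le0$. If $s>0$, then $g\in sk_*+sK_0$, and the value
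is within $\eps/2$ of $\frac12$ by \eqref{e.simbar}. Form $(Z_n,Y_n)$ from
$X_n$ as $(Z,Y)$ is formed from~$X$, and set
\[
 S_n=T(P)+S(Z_n,Y_n)/\sqrt n.
\]
By Le~Cam's third lemma and continuous mapping, $(S_n)$ satisfies
\eqref{e.med}, and $P^n\{R_n<s\}\to\Pr_0\{S<s\}$.

For $0<s\le t_0$ this limit is $\Phi(s/\bar\sigma)$, and
$D(v/s)\le1/\bar\sigma+\gamma$, as required. For $s\in[t_j,t_{j+1}]$ use
\[
 \Phi(-x-a)=\int_a^\infty e^{-xz-x^2/2}\varphi(z)\,dz\le e^{x-x^2/2}\,\Phi(-a)
 \qquad(x\ge0,\ a\ge-1)
\]
together with \eqref{e.psi} to obtain
\begin{equation}\label{e.tail}
 \Pr\nolimits_0\{S\ge s\}\le C\exp\Bigl\{\frac s{\bar\sigma}
 -\frac{s^2}{2\bar\sigma^2}-\frac{r_{j-1}^2}{2(1+\eta)^3}\Bigr\}.
\end{equation}
Here $t_{j-1}\ge s/(1+\eta)$, and convexity gives
$D_0((1+\eta)b)\ge D_0(b)-\eta D_0(0)$. Consequently
\begin{equation}\label{e.radius}
 (1+\eta)^{-3/2}\,r_{j-1}\ge s\,\bigl(D_0(v/s)-C_0\gamma\bigr),
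\end{equation}
with $C_0$ depending only on $D_0(0)$. By \eqref{e.Dcone}, the right side of
\eqref{e.tail} is at most
$C\exp\{s/\bar\sigma-s^2(D(v/s)-C_0\gamma)^2/2\}$. Since $s\ge t_0\to\infty$,
this is at most $\Phi\bigl(-s(D(v/s)-(C_0+1)\gamma)\bigr)$ for small~$\eps$.
\end{proof}

\subsection{Comparison With the Bounds for Cones and Spaces}
\paragraph{Exact Unbiasedness}
Fix $t$ and let $\eps\to0$, then $\gamma\to0$, in Theorem~\ref{t.conf}(a).
It follows that $\Phi(t/\bar\sigma)$ bounds all asymptotically median unbiased
estimators. So the restriction to asymptotically linear ones in Rieder (2014;
Subsection~3.4) is not needed.

\paragraph{Critical Width}
At width $t=v/b$, with $b>0$ fixed, the smallest asymptotic error probability
under \eqref{e.med} is
\[
 \eps^{D(b)^2/b^2+o(1)}.
\]
Its exponent exceeds that of the canonical gradient exactly when
$b<b_{\rm cr}$, where
\[
 b_{\rm cr}^2=\inf\Bigl\{\tfrac12\int\|f\|^2:\ f=0\text{ and }\cC f\in K_0
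 \text{ on }(-1,1)\Bigr\}\in[0,\infty].
\]
We have $b_{\rm cr}=0$ if and only if $\tilde\kappa=\bar\kappa$.

\begin{Exa}\label{x.plane}
Let $\dim\cH=2$ and $\tilde\kappa\ne\bar\kappa$. Then $K_0$ is an interval
$[\Delta,\Delta+\ell]$ on a line, with
$\Delta^2=\tilde\sigma^{-2}-\bar\sigma^{-2}$ and $0<\ell\le\infty$.
Suppose $\ell<\infty$, as in Example~2.3 of Rieder (2014). For $h>0$, with all
sums taken over odd $n\ge1$, put
\begin{gather*}
 \ell_h=\sum\frac2{\sinh^2nh},\qquad m_h=\sum\frac1{1+\cosh nh},\\
 b_h^2=\int_0^\infty\Bigl(\sum\frac{\sin(2nhu/\pi)}{\sinh nh}\Bigr)^2
 \frac{du}{\sinh^2u}.
\end{gather*}
In Subsection~\ref{ss.int} we show that the whole graph of $D$ over
$(0,\infty)$ is given by
\begin{equation}\label{e.plane}
 D(\ell b_h/\ell_h)^2=\bar\sigma^{-2}+(\Delta-\ell m_h/\ell_h)_+^2,\qquad h>0,
\end{equation}
and that
\begin{equation}\label{e.thin}
 b_{\rm cr}^2\sim\Delta^2\log(\Delta/\ell)\qquad\text{as }\ell/\Delta\to0.
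\end{equation}
In the limiting case $\ell=\infty$, one has $D_0(b)=(\Delta-2b/\pi)_+$.
Thus cones with the same $\tilde\kappa$ and $\bar\kappa$ can have critical
widths $v/b_{\rm cr}$ that differ by an arbitrarily large factor.
\end{Exa}

\begin{Exa}
Let $K_0$ be the box with sides $[\Delta_i,\Delta_i+\ell_i]$ in an orthonormal
basis, where $\Delta_i,\ell_i>0$ and $\sum\Delta_i^2<\infty$. The constraints
on $f$ separate by coordinates, so $b_{\rm cr}^2$ is the sum of the values for
the sides. For one side, $b_{\rm cr}/\Delta$ is at least $\pi/2$ and increases
with $\Delta/\ell$. By \eqref{e.thin}, up to absolute constants,
\[
 b_{\rm cr}^2\asymp\sum\nolimits_i\Delta_i^2\log(2+\Delta_i/\ell_i).
\]
In infinite dimension the series may diverge. The exponent of the canonical
gradient is then beaten at every width that is a fixed positive multiple of~$v$.
\end{Exa}

\begin{Rem}\label{r.bulk}
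Keep $K_0$ fixed, and let $\bar\sigma$ vary with $\eps$ so that
$\bar\sigma/v\to\infty$ and $\log\bar\sigma=o(v^2)$. Then the best confidence
probability at $t=v/b$ tends to $\frac12$ if $b>b_{\rm cr}$, and to $1$ if
$0<b<b_{\rm cr}$. For the first claim, apply \eqref{e.one} to a pair $(k_*,f)$
with $f$ independent of~$\bar\sigma$, and note that $t\|k_*\|\to0$. For the
second, \eqref{e.mono} holds eventually, and the constants in \eqref{e.tail}
and \eqref{e.radius} depend only on $K_0$ and~$\gamma$.
\end{Rem}

\section{Appendix}
\subsection{Effective Distance---Generalities}\label{ss.gen}
The admissible triples $(x,f,b)$ form a closed convex set. Hence the minimum in
\eqref{e.D} is attained, and $D_K$ is convex and nonincreasing, with
$D_K(0)=\dist(0,K)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{e.cs}
 \|\cC f(0)\|\le2b/\pi.
\end{equation}
So $D_K(b)\ge D_K(0)-2b/\pi$, and $D_K$ is continuous also at~$0$.

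If $a\perp K-K$, then $\langle a|x+\cC f(w)\rangle$ is constant on $(-1,1)$,
hence on~$\C_+$. Letting $w\to i\infty$, we see that $x$ lies in the closed
affine hull of~$K$. Thus $\|x\|^2=\|k_*\|^2+\|x-k_*\|^2$, which proves
\eqref{e.pyth}.

Every point of the affine hull outside $K$ has the form $x=k_1-m(k_2-k_1)$
with $k_1,k_2\in K$ and $m>0$. The next subsection supplies a scalar
$f\in L_2$, vanishing on $(-1,1)$, with $m\le\cC f\le m+1$ there. Then
$(x,(k_2-k_1)f)$ is admissible for some finite~$b$. This proves
$D_K(\infty)=\|k_*\|$.

\subsection{Effective Distance---Intervals}\label{ss.int}
For $K=[\Delta,\Delta+\ell]$ with $\Delta>0$, we have
$D_K(b)=(\Delta-m(b))_+$. Here $m(b)$ is the largest $m$ such that
$m\le\cC f\le m+\ell$ on $(-1,1)$ for some $f$ vanishing there with
$\frac12\int f^2\le b^2$. If $\ell=\infty$, the function $f(s)=b/s$, $|s|>1$,
has $\cC f(w)=\frac{2b}{\pi w}\operatorname{artanh}w\ge2b/\pi$. It is optimal
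by \eqref{e.cs}.

Let $\ell<\infty$. Put $\nu=2h/\pi$, and map the strip $0<\im\zeta<\pi/2$ onto
$\C_+$ by $w=\tanh\zeta$. Consider
\[
 \theta(w)=\sum_{n\ge1\ \rm odd}\frac{\cosh nh-\cos n\nu\zeta}{\sinh^2nh}.
\]
The series is holomorphic for $|\im\zeta|<\pi$ and bounded on our strip. It
vanishes at $\zeta=i\pi/2$, which corresponds to $w=\infty$. Hence
$\theta\in H^2$, and $\theta=\cC f$, where $f=0$ on $(-1,1)$ and
\[
 f(\coth u)=\sum_{n\ge1\ \rm odd}\frac{\sin n\nu u}{\sinh nh},
 \qquad \tfrac12\int f^2=b_h^2.
\]
On $(-1,1)$ we have $m_h\le\theta\le m_h+\ell_h$. At the points
$w_j=\tanh\zeta_j$, $\zeta_j=j\pi/\nu$, the lower value is taken for even~$j$
and the upper one for odd~$j$.

To prove optimality we use the representation
\begin{equation}\label{e.dual}
 f(s)=\sum_{j\in\mathbb Z}\frac{\mu_j}{s-w_j}\quad(|s|>1),\qquad
 \mu_j=\frac{(-1)^j}{2\nu\cosh^2\zeta_j}.
\end{equation}
At $s=\coth u$, the $j$th term equals
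$(-1)^j[\tanh(u-\zeta_j)+\tanh\zeta_j]/(2\nu)$. So both sides vanish at $u=0$.
Their derivatives in $u$ agree by Poisson summation, since $\cosh^{-2}$ has
Fourier transform $\pi\xi/\sinh(\pi\xi/2)$:
\[
 \frac1{2\nu}\sum_j\frac{(-1)^j}{\cosh^2(u-\zeta_j)}
 =\sum_{n\ge1\ \rm odd}\frac{n\nu\cos n\nu u}{\sinh nh}.
\]
Taking $u=0$ also shows that $\sum\mu_j>0$. The series \eqref{e.dual} converges
in $L_2(|s|>1)$, because $1/(s-w_j)$ has norm $\sqrt2\cosh\zeta_j$.

Now let $f_1$ vanish on $(-1,1)$ and satisfy $m\le\cC f_1\le m+\ell_h$ there,
with $m>m_h$. Then
\[
 \frac1\pi\int f\,(f_1-f)=\sum_j\mu_j\bigl(\cC f_1(w_j)-\theta(w_j)\bigr)
 \ge(m-m_h)\sum_j\mu_j>0,
\]
so $\int f_1^2>\int f^2$. After rescaling, $m(\ell b_h/\ell_h)=\ell m_h/\ell_h$.

The ratio $m_h/\ell_h$ is continuous and tends to $0$ and $\infty$ as $h$ does.
The concave nondecreasing function $m(\cdot)$ is therefore unbounded, hence
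strictly increasing, and all $b>0$ occur. This proves \eqref{e.plane}.
Finally, as $h\to\infty$ the terms $n=1$ dominate, and
$\int_0^\infty\sin^2(\nu u)\sinh^{-2}u\,du\sim\pi\nu/2=h$. Thus
$m_h\sim2e^{-h}$, $\ell_h\sim8e^{-2h}$ and $b_h^2\sim hm_h^2$, which gives
\eqref{e.thin}.

\subsection{A Plurisubharmonic Weight}\label{ss.psh}
We use the following theorem of Poletsky (1991). If $\Omega$ is a continuous
real function on~$\C^d$, bounded below, then
\begin{equation}\label{e.pol}
 U(z)=\inf_\Lambda\frac1{2\pi}\int_0^{2\pi}\Omega(\Lambda(e^{i\vartheta}))\,d\vartheta
\end{equation}
is plurisubharmonic. The infimum extends over all maps $\Lambda$ into $\C^d$
which are holomorphic near the closed unit disc and have $\Lambda(0)=z$.

Let $K$ be as in Section~2, with $0\notin K$. By separability,
$K=\bigcap_{i\ge1}\{\langle a_i|\cdot\rangle\ge c_i\}$ with $a_i\ne0$.
Let $\Pi_N$ be the projection on the span of $a_1,\dots,a_N$, which we
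identify with~$\R^d$. Define the convex set
\[
 K_N=\cl\{s\,\Pi_Nk: k\in K,\ 1\le s\le1+1/N\},
\]
and let $d_N(z)$ be the distance of $z\in\C^d$ from~$K_N$.

\begin{Lem}\label{l.psh}
Let $b_1>0$ and $0<\rho_1<D_K(b_1)$. For every large $N$ there is a
plurisubharmonic function $U$ on~$\C^d$, bounded below, such that
\begin{gather}
 U(z)\le\Omega(z):=\tfrac12\|y\|^2+\min\{0,\,Nd_N(z)^2-\tfrac12b_1^2\},\label{e.U1}\\
 U(z)=\tfrac12\|y\|^2\qquad\text{if }\ \|x\|\le\rho_1.\label{e.U2}
\end{gather}
\end{Lem}

\begin{proof}
Define $U$ by \eqref{e.pol}. Constant discs give \eqref{e.U1}. Suppose that
\eqref{e.U2} fails at some $z=x+iy$ with $\|x\|\le\rho_1$. Since
$\im\Lambda$ has mean $y$ on the circle, there is then a disc $\Lambda$ for
which
\[
 \Gamma=\tfrac12\|\im(\Lambda-z)\|^2+\min\{0,\,Nd_N(\Lambda)^2-\tfrac12b_1^2\}
\]
has negative mean on the circle.

{\sl Passage to the half-plane.}
Let $O$ be an outer function on $\C_+$ with boundary modulus $1$ on $[0,1]$
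and $\delta/(1+s^2)$ elsewhere, where $0<\delta<1$. Put
$G_1(w)=\Lambda(e^{ijw}O(w))-z$. Then $\|G_1\|\le C|O|$, so $G_1\in H^2$, and
the integral of $\|G_1\|^2$ outside $[0,1]$ is at most $C\delta^2$. As
$j\to\infty$, the integral $\int_0^1\Gamma(e^{ijs}O(s))\,ds$ tends to the mean
of~$\Gamma$. This follows from the Riemann--Lebesgue lemma for trigonometric
polynomials, and then by uniform approximation. Taking $\delta$ small and then
$j$ large, we find a measurable $E\subset[0,1]$ with
\begin{equation}\label{e.E}
 \tfrac12\int_\R\|\im G_1\|^2+N\int_Ed_N(z+G_1)^2<\tfrac12b_1^2\,|E|.
\end{equation}
The inequality is strict and $G_1$ is bounded. We may therefore replace $E$ by
a finite union of intervals $(\alpha_i,\beta_i)$ with disjoint closures. After
a dilation of the variable, $|E|=2$.

{\sl Rearrangement to one interval.}
The function $J(w)=\prod_i(w-\beta_i)/(w-\alpha_i)$ maps $\C_+$ into itself.
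On the real line it is negative exactly on~$E$, and $J(w)=1-2/w+O(w^{-2})$ at
infinity. Hence $\Theta=(1+J)/(1-J)$ is a real rational map of $\C_+$ into
itself, with $\Theta^{-1}(-1,1)=E$ and $\Theta(w)=w+O(1)$. For real~$s$, the
roots of $\Theta(\xi)=s$ are real, with $\Theta'(\xi)>0$. Summing the residues
of $1/(\Theta-s)$ shows that the numbers $1/\Theta'(\xi)$ add up to one. Put
\[
 G(s)=\sum_{\Theta(\xi)=s}G_1(\xi)/\Theta'(\xi).
\]
By Jensen's inequality and a change of variables,
$\int_A\Psi(G)\le\int_{\Theta^{-1}A}\Psi(G_1)$ for every convex $\Psi\ge0$ and
every Borel set~$A$. In particular $G\in L_2$. If $\im a<0$, then
$1/(\Theta-a)\in H^2$, so
\[
 \int\frac{G(s)}{s-a}\,ds=\int\frac{G_1}{\Theta-a}=0.
\]
Thus $G\in H^2$. The function $d_N^2$ is convex, so \eqref{e.E} holds for $G$
and the interval $(-1,1)$. Since $d_N$ is also invariant under conjugation,
we may average $z+G(w)$ with $\overline{z+G(-\bar w)}$. This yields a new
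$G\in H^2$ with
\begin{equation}\label{e.G}
 \tfrac12\int_\R\|\im G\|^2+N\int_{-1}^1d_N(x+G)^2<b_1^2.
\end{equation}

{\sl Limit.}
Suppose this happens for infinitely many~$N$. As
$\int\|G\|^2=2\int\|\im G\|^2$ in~$H^2$, the pairs $(x,G)$ have a weak limit
along a subsequence, again written $(x,G)$. It satisfies $\|x\|\le\rho_1$ and
$G=\cC f$ with $\frac12\int\|f\|^2\le b_1^2$. For $N'\le N$ we have
$d_{N'}(\Pi_{N'}z)\le d_N(z)$. By \eqref{e.G} and weak lower semicontinuity,
$\Pi_{N'}(x+G(w))\in K_{N'}$ for all $N'$ and almost all $w\in(-1,1)$.

The vector $x+G(w)$ lies in the closed complex span of the~$a_i$. It is
therefore real, and it satisfies
$\langle a_i|x+G(w)\rangle\ge c_i-|c_i|/N'$ for all $N'\ge i$. Hence $f=0$ and
$x+\cC f\in K$ almost everywhere on $(-1,1)$, the latter everywhere by
continuity. So $(x,f)$ is admissible for~$b_1$, contrary to $\rho_1<D_K(b_1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{p.bump}}\label{ss.dbar}
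We use H\"ormander (1965; Theorem~2.2.1$'$) in the following form. Let $a>0$,
and let $V-a\|y\|^2$ be plurisubharmonic on~$\C^d$. For every
$\bar\partial$-closed $(0,1)$-form $\omega$ with $\int|\omega|^2e^{-V}<\infty$,
the equation $\bar\partial u=\omega$ has a solution with
$\int|u|^2e^{-V}\le C_a\int|\omega|^2e^{-V}$. The constant does not depend on~$V$.

\paragraph{Reduction}
If $0\in K$, take $\rho=0$ and $p_t=1$. Otherwise it suffices to prove the
following claim.

{\sl Let $b>0$ and $0<\rho<D_K(b)$. For all large~$N$, then all small~$\eta$,
and then all large~$t$, there is a continuous real function $q$ on $\R^d$ such
that, with $r=t\rho$,}
\begin{equation}\label{e.claim}
 |q|\le e^{-ct^2}\psi_r,\qquad
 |\E_x(\psi_r+q)(Y)-1|\le e^{-b^2t^2/2}\quad(x\in tK_N).
\end{equation}

Indeed, choose finitely many such pairs $(b^{(i)},\rho^{(i)})$ so that
$\rho(b)=\max\{\rho^{(i)}:b^{(i)}\ge b\}$, with $\max\emptyset=0$, is at least
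$D_K(b)-\gamma$ on $(0,b^*]$. Take a common $N$ and a common
$\eta<\min\{\gamma,1/N\}$. Given $t\ge v/b^*$, use a pair that realizes
$\rho(v/t)$ and put $p_t=\psi_r+q$. If there is none, put $p_t=1$. Since
$b^{(i)}t\ge v$ and $t\ge v/b^*$, the claim gives \eqref{e.rel} and
\eqref{e.sim}.

\paragraph{The Weight}
By continuity of~$D_K$, choose $b_1>b$ and $\rho<\rho_2<\rho_1<D_K(b_1)$. Take
$N$ and $U$ from Lemma~\ref{l.psh}, and $\eta$ with $b_1^2>(1+\eta)b^2$. Put
\[
 W(z)=t^2U(z/t)-\tfrac12(r-\|x\|)_+^2.
\]
This function is plurisubharmonic. That is clear where $\|x\|>r$. Where
$\|x\|<t\rho_1$, it is by \eqref{e.U2} the sum of $-\frac12\re(z\cdot z)$ and
the convex function $\frac12\|x\|^2-\frac12(r-\|x\|)_+^2$. Let
\[
 a=\frac\eta{2(1+\eta)},\qquad \beta=\frac1{1+\eta}+a<1,\qquad
 V=\frac{2W}{1+\eta}+a\|y\|^2.
\]
Then
\begin{equation}\label{e.V}
 V(z)\le\beta\|y\|^2-\frac{(r-\|x\|)_+^2}{1+\eta},
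 \qquad\text{with equality if }\|x\|\le t\rho_1.
\end{equation}

\paragraph{Correction of the Expectation}
The function $B(x)=1-\E_x\psi_r(Y)$ is the convolution of $1-\psi^0_r$ with the
centred normal density of covariance $(1+\eta)I$. So it extends to an entire
function. Since $1-\psi_r^0$ lies in $[0,1]$ and vanishes for $\|x\|\ge r$,
\begin{equation}\label{e.B}
 |B(z)|^2\le\exp\Bigl\{\frac{\|y\|^2-(\|x\|-r)_+^2}{1+\eta}\Bigr\}.
\end{equation}
Let $\chi(z)=\chi_0(x/t)$, where $0\le\chi_0\le1$ is smooth, equals $1$ for
$\|x\|\le\rho_2$ and vanishes for $\|x\|\ge\rho_1$. By \eqref{e.V},
\eqref{e.B} and $\rho_2>\rho$, for large~$t$,
\[
 \int|B\,\bar\partial\chi|^2e^{-V}+\int|(1-\chi)B|^2e^{-\beta\|y\|^2}\le e^{-ct^2}.
\]
Solve $\bar\partial u=B\,\bar\partial\chi$ with $\int|u|^2e^{-V}\le e^{-ct^2}$.
Then
\[
 F=\chi B-u,\qquad Q=B-F=(1-\chi)B+u
\]
are entire, and $\int|Q|^2e^{-\beta\|y\|^2}\le e^{-ct^2}$. Apply the submean
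inequality on unit balls. Using \eqref{e.V}, and $Q=u$ near the imaginary
subspace, we obtain
\begin{align}
 |Q(x+iy)|&\le\exp\bigl\{-ct^2+\tfrac\beta2(\|y\|+1)^2\bigr\},\label{e.Q1}\\
 |Q(iy)|&\le\exp\Bigl\{-ct^2+\tfrac\beta2(\|y\|+1)^2
        -\frac{(r-1)^2}{2(1+\eta)}\Bigr\}.\label{e.Q2}
\end{align}

By \eqref{e.U1} and \eqref{e.U2}, the set $K_N$ has distance at least
$b_1/\sqrt{2N}$ from the ball $\|x\|\le\rho_1$. For large~$t$, therefore,
$F=-u$ on the unit ball around any point of~$tK_N$. On that ball \eqref{e.U1}
gives $V\le C-b_1^2t^2/(1+\eta)$. The submean inequality now yields
\begin{equation}\label{e.F}
 |F(x)|\le C\exp\Bigl\{-\frac{b_1^2t^2}{2(1+\eta)}\Bigr\}\le e^{-b^2t^2/2}
 \qquad(x\in tK_N).
\end{equation}

\paragraph{Deconvolution}
For $\xi\in\R^d$ define
\[
 q(\xi)=(2\pi)^{-d/2}\int Q(x+iy)\,
 \exp\bigl\{\tfrac12(x+iy-\xi)\cdot(x+iy-\xi)\bigr\}\,dy.
\]
By \eqref{e.Q1} and $\beta<1$, the integral converges and is continuous
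in~$\xi$. By Cauchy's theorem it does not depend on $x\in\R^d$. Choosing
$x=\xi$ with \eqref{e.Q1}, and $x=0$ with \eqref{e.Q2}, we get
\[
 |q|\le Ce^{-ct^2+r}\,\psi^0_r\le2Ce^{-ct^2+r}\,\psi_r.
\]
As $r=t\rho$, this is the first part of \eqref{e.claim}, with a smaller~$c$.

The choice $x=\xi$ also shows that $\E_xq(Y)=\E Q(x+Z+iZ')$, with $Z,Z'$
independent standard normal vectors. The law of $Z+iZ'$ is invariant under
multiplication by complex numbers of modulus one. By the mean value property,
this expectation equals~$Q(x)$. Hence
\[
 \E_x(\psi_r+q)(Y)-1=Q(x)-B(x)=-F(x),
\]
and \eqref{e.F} gives the second part of \eqref{e.claim}. Both parts persist
when $q$ is replaced by its real part.\qed

\begin{thebibliography}{99}
\bibitem{An} Andrews, D.W.K. (2012): Similar-on-the-boundary tests for moment
inequalities exist, but have poor power. Cowles Foundation Discussion Paper 1815R.
\bibitem{DS} Derumigny, A. and Schmidt-Hieber, J. (2023): On lower bounds for the
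bias-variance trade-off. {\sl Ann.\ Statist.}~{\bf 51}, 1510--1533.
\bibitem{GG} van Garderen, K.J. and van Giersbergen, N. (2020): A nearly similar
powerful test for mediation. arXiv:2012.11342.
\bibitem{Ho} H\"ormander, L. (1965): $L^2$ estimates and existence theorems for the
$\bar\partial$ operator. {\sl Acta Math.}~{\bf 113}, 89--152.
\bibitem{KBW} Kuchibhotla, A.K., Balakrishnan, S. and Wasserman, L. (2022): Median
regularity and honest inference. arXiv:2206.02954.
\bibitem{Lo} Loomis, L.H. (1946): A note on the Hilbert transform.
{\sl Bull.\ Amer.\ Math.\ Soc.}~{\bf 52}, 1082--1086.
\bibitem{MW} M\"uller, U.K. and Wang, Y. (2019): Nearly weighted risk minimal
unbiased estimation. {\sl J.~Econometrics}~{\bf 209}, 18--34.
\bibitem{Pf} Pfanzagl, J. (1979): On optimal median unbiased estimators in the
presence of nuisance parameters. {\sl Ann.\ Statist.}~{\bf 7}, 187--193.
\bibitem{PW} Pfanzagl, J. and Wefelmeyer, W. (1982): {\sl Contributions to a General
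Asymptotic Statistical Theory.} Lecture Notes in Statistics~13, Springer.
\bibitem{Po} Poletsky, E.A. (1991): Plurisubharmonic functions as solutions of
variational problems. {\sl Proc.\ Sympos.\ Pure Math.}~{\bf 52}, Part~1, 163--171.
\bibitem{Ri} Rieder, H. (2014): One-sided confidence about functionals over tangent
cones. arXiv:1412.1701.
\bibitem{SW} Stein, E.M. and Weiss, G. (1959): An extension of a theorem of
Marcinkiewicz and some of its applications. {\sl J.~Math.\ Mech.}~{\bf 8}, 263--284.
\end{thebibliography}
\end{document}
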